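\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Size}{\operatorname{Size}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\fa}{\operatorname{fa}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Sp}{\mathbb{S}_p}
\newcommand{\pmin}{p_{\min}}
\newcommand{\proofof}[1]{\bigskip\noindent\textbf{Proof of #1}\par\smallskip}
\newcommand{\done}{\hfill$\blacksquare$}

\title{The Possible Sizes of Markov Equivalence Classes\\ of Directed Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

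\begin{abstract}
The size of a Markov equivalence class counts the causal structures that
observational data cannot tell apart. Formulas and algorithms are available for
computing it from the essential graph. In this paper, we study the inverse
problem: which integers are sizes of classes on $p$ vertices? We first attach a
rooted forest to an essential graph. It shows that a size must be divisible by a
large product of factorials whenever it is large relative to $p$. We then derive
a size formula for a family of chordal graphs and use it to prove a converse.
Together, these results show that the least positive integer that is not a size
on $p$ vertices is $\lfloor p/2\rfloor!\,e^{o(p)}$, and that the number of
distinct sizes is $B_p\,e^{o(p)}$, where $B_p$ is the Bell number. In particular,
every integer $N$ is the size of a class on $(2+o(1))\log N/\log\log N$ vertices,
and the constant $2$ is optimal for all odd $N$ and for almost all $N$.
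\end{abstract}

\noindent\textbf{Keywords:} Directed acyclic graph; Markov equivalence class;
Size formula; Chordal graph; Inverse counting problem

\section{Introduction}

Observational data determine a causal directed acyclic graph (DAG) only up to
Markov equivalence \citep{verma1990}. The number of DAGs in an equivalence class,
called its size, is therefore a basic measure of what remains unknown. It enters
the criteria by which \citet{he2008} choose interventions, and it is the number of
candidate models behind the causal effect estimates of \citet{maathuis2009}.

Computing the size of a given class is now well understood. \citet{he2015}
partition a class according to the root vertex. \citet{he2016} show that adding
$m$ dominating vertices to a fixed core graph gives a size equal to $m!$ times a
polynomial in $m$, and they derive this polynomial. \citet{wienobst2023} give a
polynomial-time algorithm for all classes, which \citet{liu2025} accelerate. Sizes
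have also been studied for particular skeletons \citep{radhakrishnan2018} and for
random DAGs \citep{schmid2022,engel2026}.

Much less is known about the values that these formulas and algorithms can
return. \citet{gillispie2002} find the distribution of sizes on at most ten
vertices by computer. The recursions of \citet{gillispie2006} for the number of
classes of a given size start from the undirected graphs that produce this size.
The tables of \citet{he2016} give the possible sizes of connected chordal graphs
with at most five missing edges. We are not aware of an earlier asymptotic result
on the set of all sizes. The same question has been asked for other counting
functions. For spanning trees it is a problem of Sedl\'a\v{c}ek, and exponentially
many values were obtained only recently \citep{chan2024,alon2025}. For linear
extensions, \citet{kravitz2021} realize every integer $N$ by a poset with
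$O(\log N\log\log N)$ elements.

In this paper, we answer the question for Markov equivalence classes with matching
upper and lower bounds. Let $\Sp\subseteq\{1,\dots,p!\}$ be the set of sizes of
classes on $p$ vertices, and let $N_p$ be the least positive integer outside
$\Sp$. We prove that
\begin{align*}
\log N_p&=\frac p2\log\frac{p}{2e}+O\big(p^{9/10}\log p\big),\\
\log|\Sp|&=p\log p-p\log\log p-p+O\Big(\frac{p\log\log p}{\log p}\Big).
\end{align*}
Both estimates come from bounds that apply to each individual integer $N$. The
number of vertices needed to realize $N$ is governed by the magnitude of $N$ and
by the products of factorials that divide it. The lower bound extends the factor
$m!$ of \citet{he2016} to essential graphs that need not have any dominating
vertex. The upper bound is an explicit construction.

Section~\ref{sec:pre} collects definitions and known facts. Section~\ref{sec:main}
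gives the restrictions on a size, a new size formula, and the construction.
Section~\ref{sec:set} draws the consequences for $\Sp$, and Section~\ref{sec:end}
discusses what is left open. All proofs are in the Appendix.

\section{Markov equivalence classes and their sizes}\label{sec:pre}

We write $S+v$ and $S-v$ for $S\cup\{v\}$ and $S\setminus\{v\}$. A \emph{clique}
is a set of pairwise adjacent vertices, not necessarily maximal. In a DAG,
$\pa(v)$ is the set of parents of $v$, and $\fa(v)=\pa(v)+v$ is the \emph{family}
of $v$. A \emph{root} is a vertex without parents. Logarithms are natural unless a
base is shown, and $\nu_\ell(N)$ is the exponent of the prime $\ell$ in $N$. All
constants in $O(\cdot)$ are absolute.

An orientation of an undirected graph $\U$ is \emph{perfect} if it is acyclic and
every parent set is a clique, that is, if it is a DAG without v-structures. Such
an orientation exists exactly when $\U$ is chordal. Let $\Size(\U)$ be the number
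of perfect orientations of $\U$. The \emph{rooted size} of a vertex is the number
of those in which it is a root.

Two DAGs are Markov equivalent if and only if their skeletons and their
v-structures agree \citep{verma1990}. Hence the perfect orientations of a chordal
graph form one equivalence class. Conversely, deleting the directed edges from the
essential graph of any class leaves a chordal graph $\U$, and the size of the
class is $\Size(\U)$ \citep{andersson1997,gillispie2002,he2008}. Thus
\[
\Sp=\{\Size(\U):\ \U\text{ is a chordal graph with $p$ vertices}\}.
\]
Adding an isolated vertex shows that $\Sp\subseteq\mathbb S_{p+1}$. We use three
standard facts.

\begin{enumerate}
\item[(F1)] In a perfect orientation, a chordless path whose first edge points
forward is a directed path, since otherwise it contains a v-structure. In
particular, a perfect orientation of a connected graph has exactly one root.
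\item[(F2)] An acyclic orientation of a given graph is determined by the
in-degrees of the vertices, as one sees by removing roots repeatedly.
\item[(F3)] If $\pa(v')=\fa(v)$, then reversing the edge $v\to v'$ gives a Markov
equivalent DAG \citep{chickering1995}.
\end{enumerate}

For a positive integer $N$, let $\pmin(N)$ be the least $p$ with $N\in\Sp$. It is
finite because a tree with $N$ vertices has size $N$. We compare it with two
arithmetic quantities:
\begin{align*}
k(N)&=\min\{k\ge1:\ k!\ge N\},\\
\rho(N)&=\min\{n:\ t_1!\cdots t_n!\text{ divides $N$ for some positive integers
with }t_1+\dots+t_n=k(N)\}.
\end{align*}
We have $k(N)\sim\log N/\log\log N$ and $\pmin(N)\ge k(N)$. The two extreme cases
of $\rho$ are $\rho(N)=1$ for a factorial and $\rho(N)=k(N)$ for an odd number.

\section{Restrictions on sizes and graphs of prescribed size}\label{sec:main}

Section~\ref{sec:forest} introduces the level forest, which restricts the size of
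a class. Section~\ref{sec:formula} gives a size formula for a family of chordal
graphs. Section~\ref{sec:build} uses this formula to construct a graph of a given
size.

\subsection{Level forest}\label{sec:forest}

\begin{definition}[Level forest]
Let $\U$ be a chordal graph. For $s\ge1$, consider the smallest equivalence
relation on the cliques with $s$ vertices under which two of them are equivalent
whenever their union is a clique. Write $[T]$ for the class of $T$. The
\emph{level forest} of $\U$ has these classes as its nodes at depth $s$. For
$s\ge2$, the parent of $[T]$ is $[T-v]$, where $v\in T$.
\end{definition}

The parent is well defined, because all $(s-1)$-subsets of one clique are
equivalent. A maximal clique is alone in its class, and the leaves are exactly the
classes of the maximal cliques. For example, the level forest of a complete graph
is a path, and that of a tree is a root with one child for each edge.

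\begin{proposition}\label{prop:forest}
Let $\cD$ be a perfect orientation of $\U$.
\begin{enumerate}
\item The map $\pi_{\cD}(v)=[\fa(v)]$ is a bijection from the vertices of $\U$ to
the nodes of the level forest, and it determines $\cD$.
\item If $\pi_{\cD}(v)$ is not a leaf, then some vertex $v'$ has $\pa(v')=\fa(v)$,
and $\pi_{\cD}(v')$ is a child of $\pi_{\cD}(v)$.
\end{enumerate}
\end{proposition}

So every DAG in the class is a labelling of the same forest. Call a node
\emph{branching} if it has at least two children. Deleting the edges from the
branching nodes to their children leaves a collection of paths, which we call
\emph{segments}.

\begin{theorem}\label{thm:div}
If the segments of the level forest of $\U$ have $t_1,\dots,t_n$ nodes, then
$t_1!\cdots t_n!$ divides $\Size(\U)$.
\end{theorem}

If $\U$ has $m$ dominating vertices, there is a single node at each of the depths
$1,\dots,m$, and we recover the factor $m!$ of \citet{he2016}. In general, a size
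can avoid large factorial divisors only if the forest has many leaves. The next
theorem shows that leaves make the size smaller, and it combines the two effects.

\begin{theorem}\label{thm:lower}
Let $\U$ be a chordal graph with $p$ vertices and $r$ maximal cliques. Put
$N=\Size(\U)$ and $h=\lceil36\sqrt p\,\rceil$. Then
\[
N\le(p-r+h)!\qquad\text{and}\qquad k(N)+\rho(N)\le p+2h .
\]
\end{theorem}

The proof splits a DAG into one block of vertices for each maximal clique. Such
decompositions are used by \citet{wienobst2023} and \citet{porwal2022}.

\subsection{Size formulas for descending graphs}\label{sec:formula}

\begin{definition}[Descending graph]
A \emph{descending graph} is obtained from a complete graph on a set $K$ of
$\omega\ge2$ vertices, its \emph{base}, by adding vertices one at a time. Each new
vertex $v$ is joined to a nonempty clique $A(v)$ that is not maximal in the current
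graph. We call $A(v)$ the \emph{attachment set} and $a(v)=|A(v)|$ the \emph{level}
of $v$.
\end{definition}

A descending graph is connected and chordal. Its maximal cliques are $K$ and the
sets $A(v)+v$, so $p-r=\omega-1$. If $u$ is the last added vertex of $A(v)$, then
$A(v)\subsetneq A(u)+u$. It follows by induction that
\begin{equation}\label{eq:mono}
a(v)\le a(u)\quad\text{for every added vertex }u\in A(v).
\end{equation}
Throughout the paper we put $w(d)=d\cdot d!=(d+1)!-d!$.

\begin{theorem}\label{thm:formula}
For the non-maximal cliques $T$ of a descending graph $\U$, including
$T=\emptyset$, define recursively
\begin{equation}\label{eq:phi}
\phi(T)=\beta(T)+\sum_{v:\ A(v)\supsetneq T}w\big(a(v)-|T|\big)\,\phi\big(A(v)\big),
\end{equation}
where
\[
\beta(T)=\begin{cases}(\omega-|T|)!&\text{if }T\subseteq K,\\
(a(u)+1-|T|)!\;\phi(A(u))&\text{if $u$ is the last added vertex of }T.\end{cases}
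\]
Then $\Size(\U)=\phi(\emptyset)$, and the rooted size of a vertex $x$ is
$\phi(\{x\})$.
\end{theorem}

For example, take a complete graph on four vertices with one edge removed, which
we call a \emph{diamond}. Add a pendant vertex at a vertex of degree two, and then
add $m$ dominating vertices. The result is descending, with $\omega=m+3$ and two
added vertices of levels $m+2$ and $m+1$. Its size is
\[
(m+3)!+w(m+2)+2w(m+1)=(m+1)(m+4)(2m+3)\,m!,
\]
which agrees with the eighth formula in Table~2 of \citet{he2016}. When all levels
equal $\omega-1$, the graph is an $(\omega-1)$-tree, a case for which
\citet{engel2026} give a formula.

We use Theorem~\ref{thm:formula} to change a size by a prescribed amount. Call a
non-maximal clique $U$ a \emph{socket} if no attachment set is a proper subset of
$U$. An \emph{extension at $U$} adds vertices to the descending graph so that
\begin{itemize}
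\item each new attachment set equals $U$ or contains a new vertex, and
\item $\phi(T)$ is unchanged for each old non-maximal clique $T$ that is not a
proper subset of $U$.
\end{itemize}

\begin{lemma}\label{lem:register}
Let $U$ be a socket with $a\ge2$ vertices.
\begin{enumerate}
\item \emph{(Ladder.)} For any integers $\mu_1,\dots,\mu_{a-1}\ge2$, there is an
extension at $U$ by $\sum_i(\mu_i-1)$ vertices, one of which has rooted size
$\mu_1\cdots\mu_{a-1}\,\phi(U)$. The size increases by $\phi(U)$ times an integer
that depends only on the $\mu_i$.
\item \emph{(Register.)} For each integer $M\ge2$ there is an integer $y(a,M)$,
depending only on $a$ and $M$, with the following property. For every integer
$0\le c\le M^a$, some extension at $U$ by at most $2a^2M$ vertices increases the
size by exactly $(y(a,M)+c)\,\phi(U)$.
\end{enumerate}
\end{lemma}

We call the second extension a \emph{register with radix $M$ and value $c$}.

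\subsection{Construction}\label{sec:build}

The following theorem is a converse to Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:upper}
Let $N$ be a positive integer and $k=k(N)$. Let $t_1,\dots,t_n\ge2$ be integers,
where $n\ge0$, such that $\sum_i(t_i-1)\le k$ and $t_1!\cdots t_n!$ divides $N$.
Then $N$ is the size of a connected chordal graph with at most
\[
2k-\sum_{i=1}^n(t_i-2)+O(k^{9/10})
\]
vertices.
\end{theorem}

The construction has two stages. The first produces descending graphs whose sizes
fill a long arithmetic progression. For large $k$, put
\begin{equation}\label{eq:par}
\omega=k-\lceil k^{4/5}\rceil,\qquad D=\lceil k^{1/10}\rceil,\qquad
W=\lceil5D^2\log_2k\rceil,\qquad m=5W .
\end{equation}

\begin{proposition}\label{prop:interval}
Let $k$ be sufficiently large. Let $2\le t_1,\dots,t_n\le D+1$ be integers with
$\sum_i(t_i-1)\le\omega-1-2m$, and put $Q=t_1!\cdots t_n!$. There is an interval of
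length at least $m^m(\omega-m)!$ in which every multiple of $Q$ is the size of a
descending graph with the following properties.
\begin{enumerate}
\item The base has $\omega$ vertices, and the graph has at most
$2k-\sum_i(t_i-2)+O(k^{9/10})$ vertices.
\item Some vertex has rooted size $R_0=m!\,(\omega-m)!$, and $Q$ divides $R_0$.
\item If $n=0$, some vertex has rooted size $R_1$, an odd number that depends only
on $k$ and satisfies $(\omega-m-1)!\le R_1\le m^m(\omega-m)!$.
\end{enumerate}
\end{proposition}

The difficulty is that a size carries up to about $k\log_2k$ bits, while only
$O(k^{9/10})$ vertices can be spent on encoding them. We therefore build one small
table of registers and let each of many vertices select $W$ entries of the table
through its attachment set. Sharing a table in this way goes back to the circuit
synthesis of \citet{lupanov1958}.

Take a base $K$ with $\omega$ vertices, a subset $X$ with $m$ vertices, and a
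vertex $o\in K\setminus X$. Inside $X$, fix a set $X_0$ of $W-1$ vertices, a vertex
$x_*\in X_0$, and $2W$ distinct vertices $x_{j,\varepsilon}\notin X_0$, where
$0\le j<W$ and $\varepsilon\in\{0,1\}$. A \emph{$t$-move} from an added vertex $v$
adds a vertex whose attachment set is $A(v)+v$ with $t$ vertices outside $X+v$
deleted. It lowers the level by $t-1$. The graph is built as follows.

\begin{enumerate}
\item \emph{Main track.} Add $v_0$ with $A(v_0)=K-o$. For $i=1,\dots,n$, add $v_i$
by a $t_i$-move from $v_{i-1}$. Choose a chain
$A(v_n)+v_n\supset C_1\supset C_2\supset\cdots$ that loses one vertex at each step
and ends with $X+v_n$. For each $C_i$, add a vertex $v_i'$ with $A(v_i')=C_i$.
\item \emph{Side track.} Add another vertex with attachment set $K-o$. Starting
from it, make successive $(D+1)$-moves for as long as the level stays above $m$.
\item Add a vertex $v^*$ with $A(v^*)=K\setminus X$.
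\item \emph{Ports.} For each $j\ge0$ with $m+D+jD^2\le\omega-2$, let \emph{block}
$j$ consist of the vertices of both tracks with level in
$[m+1+jD^2,\ m+D+jD^2]$. Let $\{v_0\}$ be one further block, numbered next after
these. The vertices of the blocks are called \emph{ports}. For each port $v$,
choose an integer $c_v=\sum_{j<W}\varepsilon_j(v)2^j$ with binary digits
$\varepsilon_j(v)$, and add a vertex with attachment set
\[
T_v=(A(v)+v)\setminus\{x_{j,\,1-\varepsilon_j(v)}:0\le j<W\}.
\]
\item \emph{Table.} At each clique $U_{j,\varepsilon}=X_0+x_{j,\varepsilon}$, add a
register with radix $2$ and value $\varepsilon2^j$.
\item For each $v$ in block $0$, choose an integer $0\le c_v'<m^m$. At
$U_v=A(v)+v-x_*$, add a register with radix $m$ and value $c_v'$.
\item For the last vertex $v$ of the main track, add a ladder at $U_v$ with all
$\mu_i=3$.
\end{enumerate}

The size of this graph turns out to be an affine function of the numbers $c_v$ and
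$c_v'$, and the proof of Proposition~\ref{prop:interval} shows how to choose them.

The second stage leads from the progression to the given integer. It uses
expansions in base $3/2$; see \citet{akiyama2008} for such number systems.

\begin{lemma}\label{lem:diamond}
Let a connected chordal graph have size $Z$ and a vertex of rooted size $R$. For
all integers $L\ge0$ and $12\cdot3^L\le b<39\cdot3^L$, one can add at most $5L+39$
vertices to obtain a connected chordal graph of size $2^LZ+bR$.
\end{lemma}

\section{The set of possible sizes}\label{sec:set}

Theorems~\ref{thm:lower} and~\ref{thm:upper} bound the number of vertices needed
for each integer.

\begin{theorem}\label{thm:main}
For every positive integer $N$, with $k=k(N)$ and $\rho=\rho(N)$,
\[
k+\rho-O(\sqrt k)\ \le\ \pmin(N)\ \le\ k+\min\{2\rho,k\}+O(k^{9/10}).
\]
In particular, if $\nu_2(N)\le\sqrt k$, then
\[
\pmin(N)=2k+O(k^{9/10})=(2+o(1))\frac{\log N}{\log\log N}.
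\]
\end{theorem}

The condition $\nu_2(N)\le\sqrt k$ holds for all odd integers, and for a set of
integers of density one. Thus a typical integer needs twice as many vertices as a
factorial of the same magnitude. This locates the first gap in $\Sp$.

\begin{corollary}[First missing size]\label{cor:gap}
The least positive integer $N_p$ that is not the size of a Markov equivalence class
on $p$ vertices satisfies
\[
\log N_p=\log\big(\lfloor p/2\rfloor!\big)+O(p^{9/10}\log p).
\]
\end{corollary}

Most sizes lie far beyond this gap.

\begin{corollary}[Number of sizes]\label{cor:count}
The number of distinct sizes of Markov equivalence classes on $p$ vertices
satisfies
\[
\log|\Sp|=p\log p-p\log\log p-p+O\Big(\frac{p\log\log p}{\log p}\Big).
\]
\end{corollary}

The logarithm of the Bell number $B_p$, which counts the partitions of a set with
$p$ elements, has the same expansion \citep{debruijn1958}. Hence
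$|\Sp|=B_p\,e^{o(p)}$.

\section{Conclusion and discussion}\label{sec:end}

We have determined the first missing size and the number of sizes of Markov
equivalence classes on $p$ vertices, each up to a factor $e^{o(p)}$. At this
precision, both are explained by the two restrictions that come from the level
forest: its segments force factorial divisors, and its leaves limit the magnitude.

Three questions remain. First, Theorem~\ref{thm:main} gives $\pmin(N)$
asymptotically when $\rho=o(k)$ or $\rho=k-o(k)$, but between these cases it
determines the excess $\pmin(N)-k$ only within a factor of two. Second, we have
not optimized the error terms, and the construction is not meant to be economical
for small $p$. Third, our graphs are dense, and it would be useful to have equally
sharp results for graphs of bounded degree.

\appendix

\section{Two arithmetic lemmas}

\begin{lemma}\label{lem:digits}
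Let $u_0,\dots,u_n$ and $q_1,\dots,q_n$ be positive integers, and put
$g_i=\gcd(u_0,\dots,u_i)$. Suppose that $g_{i-1}$ divides $q_iu_i$ for $1\le i\le n$.
Then every multiple of $g_n$ can be written as $\sum_{i=0}^nc_iu_i$ with integers
$c_i$ such that $0\le c_i<q_i$ for $i\ge1$.
\end{lemma}

\begin{proof}
A multiple of $g_n=\gcd(g_{n-1},u_n)$ equals $c_nu_n$ plus a multiple of $g_{n-1}$.
By the hypothesis, we may reduce $c_n$ modulo $q_n$. Now use induction on $n$.
\end{proof}

The lemma applies to $u_i=M^i(M+1)^{n-i}$ with $q_i=M+1$, because
$g_i=(M+1)^{n-i}$. So every integer has the form
\begin{equation}\label{eq:radix}
\sum_{i=0}^nc_iM^i(M+1)^{n-i},\qquad c_0\in\mathbb Z,\quad 0\le c_1,\dots,c_n\le M.
\end{equation}

\begin{lemma}\label{lem:zeta}
Define $\zeta_i=i!+\sum_{j=1}^{i-1}w(i-j)\zeta_j$ for $i\ge1$. Then
$i!\le\zeta_i\le(i+1)!$. No prime $\ell$ divides $\ell-1$ consecutive terms. In
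particular, every $\zeta_i$ is odd.
\end{lemma}

\begin{proof}
The lower bound is clear, and $\zeta_1=1$. For $i\ge2$, induction gives
\[
\frac{\zeta_i}{i!}\le1+\sum_{j=1}^{i-1}\frac{(i-j)(j+1)}{\binom ij}.
\]
The term with $j=1$ is at most $2$, and the term with $j=i-1$ equals $1$. For
$2\le j\le i-2$ we have
$(i-j)(j+1)\le\lfloor(i+1)^2/4\rfloor\le\binom i2\le\binom ij$. So the sum is at
most $i$, which proves the upper bound.

For $i\ge\ell$ we have
$\zeta_i\equiv\sum_{d=1}^{\ell-1}w(d)\zeta_{i-d}\pmod\ell$, and $\ell$ does not
divide $w(\ell-1)$. Hence, if $\ell$ divides $\zeta_{i-\ell+2},\dots,\zeta_i$, it
also divides $\zeta_{i-\ell+1}$. A run of $\ell-1$ multiples of $\ell$ would
therefore extend back to $\zeta_1=1$.
\end{proof}

\section{Proofs of results}

\proofof{Proposition~\ref{prop:forest}}

Fix $s$ and build $\U$ by adding its vertices in a topological order of $\cD$. When
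$v$ is added, the new cliques are the subsets of $\fa(v)$ that contain $v$.
\begin{itemize}
\item If $|\fa(v)|<s$, nothing changes for the cliques with $s$ vertices.
\item If $|\fa(v)|=s$, the set $\fa(v)$ forms a new class.
\item If $|\fa(v)|>s$, all new relations are between $s$-subsets of $\fa(v)$. The
old ones among these lie in the clique $\pa(v)$ and are already equivalent. The new
ones join their class.
\end{itemize}
So classes never merge, and each class is created by exactly one family. Hence
$\pi_{\cD}$ is a bijection. The depth of $\pi_{\cD}(v)$ is $|\pa(v)|+1$, so
$\pi_{\cD}$ determines $\cD$ by (F2).

If $\pi_{\cD}(v)$ is not a leaf, then $\fa(v)$ is not a maximal clique. Let $v'$ be
the first vertex, in a topological order, that lies outside $\fa(v)$ and is
adjacent to all of $\fa(v)$. It is a child of $v$, so $\fa(v)\subseteq\pa(v')$ by
acyclicity. Any further parent of $v'$ would be adjacent to all of $\fa(v)$ and
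would precede $v'$. Hence $\pa(v')=\fa(v)$, and $[\fa(v')]$ is a child of
$[\fa(v)]$. \done

\proofof{Theorem~\ref{thm:div}}

Let $\pi_{\cD}(v)$ and $\pi_{\cD}(v')$ be consecutive nodes of a segment, so that
the second is the only child of the first. Then $\pa(v')=\fa(v)$ by
Proposition~\ref{prop:forest}. By (F3), reversing $v\to v'$ gives another perfect
orientation. In it, the family of $v$ is the old family of $v'$, and the family of
$v'$ is $\pa(v)+v'$, which is equivalent to the old family of $v$. No other family
changes. So the reversal exchanges the two nodes in $\pi_{\cD}$.

These exchanges generate the group of all permutations of the nodes that preserve
each segment. This group has order $t_1!\cdots t_n!$ and acts freely, by
composition, on the set of bijections $\pi_{\cD}$. That set has $\Size(\U)$
elements. \done

\proofof{Theorem~\ref{thm:lower}}

\emph{Step 1: a bound in terms of the forest.} The level forest has $p$ nodes and
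$r$ leaves. Choosing one child of every non-leaf node decomposes a rooted forest
into paths, one ending at each leaf. Let $\Phi$ be the sum, over all such
decompositions, of $\prod_il_i!$, where the $l_i$ are the numbers of nodes of the
paths. We claim that $N\le\Phi$.

Say that $\cD$ \emph{fits} a decomposition if $\pa(v')=\fa(v)$ whenever
$\pi_{\cD}(v')$ is the chosen child of $\pi_{\cD}(v)$. Every $\cD$ fits some
decomposition, by Proposition~\ref{prop:forest}. If the path ending at a maximal
clique $C$ then carries the vertices $x_1,\dots,x_l$, we have
$C=\pa(x_1)\cup\{x_1,\dots,x_l\}$.

Suppose that $\cD$ and $\cD'$ fit the same decomposition. Number the paths, and
hence the maximal cliques, by the positions of their first vertices under
$\pi_{\cD}$ in a topological order of $\cD$. Let $\psi(v)$ and $\psi'(v)$ be the
numbers of the paths that carry $v$ under $\pi_{\cD}$ and $\pi_{\cD'}$. If $v$
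belongs to a maximal clique, then in $\cD$ it is on the path of that clique or is a
parent of the first vertex of that path. In the second case $v$ is on an earlier
path. Applying this to the clique numbered $\psi'(v)$ gives $\psi(v)\le\psi'(v)$.
Since $\sum_v\psi(v)=\sum_v\psi'(v)$, we get $\psi=\psi'$. So a decomposition
determines the set of vertices on each path, and at most $\prod_il_i!$ orientations
fit it. This proves the claim.

\emph{Step 2: a bound on $\Phi$.} In each segment that ends at a leaf, mark the
lowest three nodes, or all nodes if there are fewer. Consider a subtree $\cT$
consisting of the top node of a segment and all its descendants. Let $u(\cT)$ be
its number of unmarked nodes and $r(\cT)$ its number of leaves. Let $E(\cT)$ be the
product of $f!$ over its leaves, where $f\le3$ is the number of marked nodes in the
segment of the leaf. Put
\[
F(x)=(x+h)!/h!,\qquad\theta=e^{1/\sqrt p},
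\]
and note that $F(x)F(x')\le F(x+x')$. If $u(\cT)=0$, then $\cT$ is one segment and
$\Phi(\cT)=E(\cT)$. We show by induction that in all cases
\begin{equation}\label{eq:Phi}
\Phi(\cT)\le F(u(\cT))\,E(\cT)\,\theta^{r(\cT)} .
\end{equation}

Let $u(\cT)\ge1$, so that the top node is unmarked. Let $b$ be the number of leaves
whose path from the top contains exactly one unmarked node. Sort the decompositions
by the path that contains the top node. Suppose that this path has $j\ge1$ unmarked
and $f$ marked nodes. Removing it leaves subtrees of the kind considered. Each of
the $b$ leaves above is either removed or lies in a remaining subtree without
unmarked nodes. So these decompositions contribute at most
\[
(j+f)!\;F(u(\cT)-j)\,\frac{E(\cT)}{f!}\,\theta^{r(\cT)-b}.
\]
The ratio of this to the right side of \eqref{eq:Phi} is at most
\[
\frac{4\cdot5\cdots(j+3)}{(h+1)(h+2)\cdots(h+j)}\,\theta^{-b}.
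\]
This is at most $4\theta^{-b}/h$ for $j=1$, and at most $20/h^2$ for $j\ge2$. Since
$b\,\theta^{-b}\le\sqrt p$, the ratios add up to at most $4\sqrt p/h+20p/h^2<1$.
This proves \eqref{eq:Phi}.

\emph{Step 3: conclusion.} Let $u$ be the total number of unmarked nodes. Let $r_2$
and $r_3$ count the leaves with $f\ge2$ and with $f=3$, so that $p=u+r+r_2+r_3$.
Multiply \eqref{eq:Phi} over the trees of the forest. As
$\theta^r\le e^{\sqrt p}\le h!$ and $h\ge36$, we obtain
\[
N\le(u+h)!\;6^{r_2}\le\big(u+h+\lceil r_2/2\rceil\big)!\le(p-r+h)! .
\]
In particular $k(N)\le u+h+\lceil r_2/2\rceil$.

A segment that contains unmarked nodes ends at a branching node or at a leaf with
$f=3$. There are at most $r-1+r_3$ such segments. Their numbers of unmarked nodes
add up to $u$, and the product of the factorials of these numbers divides $N$ by
Theorem~\ref{thm:div}. We can make the sum equal to $k(N)$ by decreasing or
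deleting terms, or by appending ones. Hence
$\rho(N)\le r-1+r_3+h+\lceil r_2/2\rceil$. Adding the two bounds gives
$k(N)+\rho(N)\le u+r+r_2+r_3+2h=p+2h$. \done

\proofof{Theorem~\ref{thm:formula}}

Sort the added vertices by non-increasing level, breaking ties by the original
order. By \eqref{eq:mono}, adjacent added vertices keep their relative order, so we
may build $\U$ in the new order with the same attachment sets.

For a graph $H$ and a clique $T$, let $c_H(T)$ count the perfect orientations of
$H$ that have a topological order beginning with a fixed ordering of $T$. The count
does not depend on that ordering, because reordering an initial clique keeps an
orientation perfect. For the base, it equals $(\omega-|T|)!$.

Consider the step that adds $v$ to $H$ and gives $H'$. Write $A=A(v)$ and $a=|A|$.
The base has more than $a$ vertices, and every vertex added so far has at least $a$
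earlier neighbours. So $H$ and $H'$ stay connected when fewer than $a$ vertices are
removed.

In a topological order of a perfect orientation of either graph, the $i$th vertex
$x$ has at least $\min\{i-1,a\}$ parents. Otherwise some earlier vertex $x'$ is not
a parent of $x$, and there is a path from $x$ to $x'$ that avoids $\pa(x)$. By
(F1), a shortest such path is directed from $x$ to $x'$, which is impossible. It
follows that the first $a+1$ vertices form a clique. It also follows that the first
$a$ vertices are those with $0,1,\dots,a-1$ parents, so they are the same in every
topological order.

The perfect orientations of $H'$ are now of two kinds. Those with $\pa(v)=A$
correspond to the perfect orientations of $H$, with the same first $a$ vertices. In
the others, $v$ has fewer than $a$ parents. Then $v$ is among the first $a$
vertices, and the first $a+1$ vertices form the clique $A+v$. Such an orientation
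arises, in a unique way, by inserting $v$ in one of the first $a$ positions of a
perfect orientation of $H$ that begins with $A$. Every such insertion gives a
perfect orientation. Counting the orderings of $A+v$ that begin with $T$ and do not
end with $v$, we get for $|T|\le a$
\[
c_{H'}(T)=\begin{cases}
(a+1-|T|)!\;c_H(A)&\text{if }v\in T,\\
c_H(T)+w(a-|T|)\,c_H(A)&\text{if }T\subseteq A,\\
c_H(T)&\text{otherwise.}\end{cases}
\]

Let $T$ be a non-maximal clique of $\U$. All its added vertices have level at least
$|T|$. Let $\phi(T)$ be the value of $c(T)$ when all vertices of level at least
$|T|$ have been added. Since $w(0)=0$, adding further vertices of level $a$ does
not change $c(A)$. Hence $c_H(A)=\phi(A)$ in the display above, and summing over
the steps gives \eqref{eq:phi}. All levels are at least one, so $\phi(\emptyset)$
and $\phi(\{x\})$ refer to the whole graph $\U$. \done

\proofof{Lemma~\ref{lem:register}}

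Suppose that we add vertices whose attachment sets have at most $a$ elements and
contain no old vertex outside $U$. An old clique that is properly contained in a
new attachment set is then a proper subset of $U$. No old attachment set is such a
clique. So, by \eqref{eq:phi}, $\phi$ is unchanged on the old attachment sets, and
then on every old non-maximal clique that is not a proper subset of $U$. This
applies to all the additions below.

\emph{Ladder.} Choose distinct $x,x'\in U$. Add a vertex $v$ with $A(v)=U$, and
then $\mu_1-2$ vertices with attachment set $U+v-x$. Put $U'=U+v-x-x'$. By
\eqref{eq:phi},
\[
\phi(U+v-x)=\phi(U),\qquad\phi(U')=2!\,\phi(U)+(\mu_1-2)\,w(1)\,\phi(U)=\mu_1\phi(U),
\]
and the size increases by $(\mu_1-1)w(a)\phi(U)$. The clique $U'$ has $a-1$
vertices and contains a new vertex. It is a socket: an old attachment set inside it
would be a proper subset of $U$, and the new ones are larger than $U'$. Repeat the
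step with $U'$ and $\mu_2$, and so on. After $a-1$ steps the socket is a single new
vertex, whose rooted size is $\mu_1\cdots\mu_{a-1}\phi(U)$.

\emph{Register.} Put $u_i=M^i(M+1)^{a-1-i}$ for $0\le i<a$. A ladder leaves $U$ a
socket. So we can add $a$ ladders at $U$, with factors $M$ and $M+1$, that end in
vertices $x_i$ of rooted size $u_i\phi(U)$. Each pendant vertex attached to $x_i$
increases the size by $u_i\phi(U)$ and changes none of these rooted sizes.

By \eqref{eq:radix}, we can write $aMu_0+c=\sum_ic_iu_i$ with $0\le c_i\le M$ for
$i\ge1$. Since $u_i\le u_0$ and $0\le c\le Mu_0$, we have $0\le c_0\le(a+1)M$.
Attach $c_i$ pendant vertices to $x_i$. The total increase is $(y(a,M)+c)\phi(U)$,
where $y(a,M)$ is $aMu_0$ plus the integers contributed by the ladders. The number
of new vertices is at most $a(a-1)M+2aM\le2a^2M$. \done

\proofof{Proposition~\ref{prop:interval}}

We use the construction of Section~\ref{sec:build}. For a vertex $v$ of either
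track, write $z(v)=\phi(A(v))$.

\emph{Step 1: the values of $\phi$ after items 1--4.} Every attachment set of a
track contains $X$, so it is contained neither in $K\setminus X$ nor in any $T_v$.
The first vertex of each track has $z=1$. If $v'$ is obtained from $v$ by a
$t$-move, then $v\in A(v')$. The only attachment sets of the tracks that contain
$v$ belong to $v'$ and to later vertices of the same track, and these have level at
most $a(v')$. So \eqref{eq:phi} gives $z(v')=t!\,z(v)$. The attachment sets that
properly contain $C_i$ are $C_1,\dots,C_{i-1}$, and $\beta(C_i)=i!\,Q$. Therefore
\[
z(v_i)=t_1!\cdots t_i!,\qquad z(v_i')=Q\,\zeta_i,
\]
and the values of $z$ on the side track are the successive powers of $(D+1)!$. From
Lemma~\ref{lem:zeta} and the inequality $x!\,x'!\le(x+x'-1)!$ for $x,x'\ge1$, we get
\begin{equation}\label{eq:z}
z(v)\le(\omega-a(v)+1)!\quad\text{for every track vertex }v.
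\end{equation}

No other attachment set contains $o$, so $\phi(K\setminus X)=m!$ and
$\phi(\{v^*\})=R_0$.

For a port $v$, no other attachment set contains $T_v$. Indeed, suppose that $T_v$
lies in $A(v')$ or in $T_{v'}$ for a track vertex $v'\ne v$. Then $v\in A(v')$, so
$v'\notin T_v$, and $A(v')\supseteq T_v\cup X=A(v)+v$. This contradicts
\eqref{eq:mono}. Hence $\phi(T_v)=W!\,z(v)$. In particular, the size after item 4
does not depend on the numbers $c_v$.

The clique $U_{j,\varepsilon}$ has $W$ vertices. It lies in every attachment set of
the tracks, and it lies in $T_v$ exactly when $\varepsilon_j(v)=\varepsilon$. So
\[
\phi(U_{j,\varepsilon})=\phi_0+\sum_{v:\ \varepsilon_j(v)=\varepsilon}G_v,
\]
where the sum is over ports, and
\[
G_v=W!\;w\big(a(v)+1-2W\big)\,z(v),\qquad
\phi_0=(\omega-W)!+\sum_{v\text{ on a track}}w\big(a(v)-W\big)z(v).
\]
For $v$ in block $0$, the clique $U_v$ contains $v$ and has $a(v)$ vertices. By
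\eqref{eq:mono}, no attachment set properly contains it, so $\phi(U_v)=z(v)$.

\emph{Step 2: the size.} The cliques $U_{j,\varepsilon}$ are sockets, because all
attachment sets so far are larger. The cliques $U_v$ are sockets, because every
attachment set so far contains $x_*$ or $o$, and $U_v$ contains neither.

None of these sockets is a proper subset of another. The $U_{j,\varepsilon}$ have
equal cardinality, they contain $x_*\notin U_v$, and they are smaller than every
$U_v$. If $U_v\subseteq U_{v'}$ with $v\ne v'$, then $v\in A(v')$, and
$|U_{v'}|\le|U_v|$ by \eqref{eq:mono}. So an extension at one of them leaves all of
them sockets, with the same values of $\phi$. It also leaves $\phi(\{v^*\})$
unchanged. Lemma~\ref{lem:register} therefore applies to items 5--7 in turn.

With $y=y(W,2)$, the table increases the size by
\[
\sum_{j,\varepsilon}(y+\varepsilon2^j)\,\phi(U_{j,\varepsilon})
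=(2Wy+2^W-1)\,\phi_0+Wy\sum_vG_v+\sum_vc_vG_v .
\]
Consequently the final graph has size
\begin{equation}\label{eq:affine}
J+\sum_{v\text{ a port}}c_vG_v+\sum_{v\text{ in block }0}c_v'\,z(v),
\end{equation}
where $J$ does not depend on the $c_v$ and $c_v'$. The formulas above show that $J$
is an integer combination of numbers of three types:
\begin{equation}\label{eq:types}
(\omega-m)!,\qquad(a(v)-2W)!\,z(v)\ \ (v\text{ on a track}),\qquad
z(v)\ \ (v\text{ in block }0).
\end{equation}

\emph{Step 3: greatest common divisors of the blocks.} Let $\gamma_j$ be the
greatest common divisor of the numbers $z(v)$ in block $j$. For the top block
$\{v_0\}$ it is $1$. Any other block covers $D$ consecutive levels, so it contains
exactly one vertex of the side track. Let $P_j$ be the value of $z$ at that vertex.
All prime factors of $P_j$ are at most $D+1$.

If the highest of the $D$ levels is at least $a(v_n)$, the block contains one of
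$v_1,\dots,v_n$, because each move lowers the level by at most $D$. Let $Q_j$ be the
value of $z$ at the first of these. It divides the values at all later vertices of
the main track.

Otherwise the main track contributes $D$ consecutive numbers $Q\zeta_i$, and we put
$Q_j=Q$. By Lemma~\ref{lem:zeta}, no prime $\ell\le D+1$ divides all of these
$\zeta_i$.

In both cases $\gamma_j=\gcd(P_j,Q_j)$. The numbers $P_j$ and $Q_j$ divide the
corresponding numbers of all lower blocks, and $Q_0=Q$. Hence
\begin{equation}\label{eq:gamma}
\gamma_{j+1}\mid\gamma_j\quad\text{for all }j,\qquad\gamma_0=\gcd(P_0,Q).
\end{equation}

\emph{Step 4: $\gamma_0$ divides $J$.} Let $s_1,s_2,\dots\le D+1$ be positive
integers, and let $x\le k$ satisfy $\sum_i(s_i-1)\le x-W$. Then $\prod_is_i!$
divides $x!$. To see this, let $\ell\le D+1$ be a prime. The digit sum $\sigma$ of
$x$ in base $\ell$ is at most $D(1+\log_2k)\le W$, so Legendre's formula gives
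\[
\nu_\ell(x!)=\frac{x-\sigma}{\ell-1}\ge\sum_i\frac{s_i-1}{\ell-1}
\ge\sum_i\nu_\ell(s_i!).
\]

Taking $x=\omega-m$ shows that $Q$ divides $(\omega-m)!$, and hence $R_0$. For a
track vertex $v$, the moves that follow $v$ on its track lower the level by at most
$a(v)-m\le(a(v)-2W)-W$ in total. So $(a(v)-2W)!\,z(v)$ is a multiple of $Q$ on the
main track, and a multiple of $P_0$ on the side track. Thus $\gamma_0$ divides every
number in \eqref{eq:types}, and so it divides $J$.

\emph{Step 5: choosing $c_v$ and $c_v'$.} We apply Lemma~\ref{lem:digits} to the
following list. It starts with $G_{v_0}$. It continues with the other $G_v$, block
by block in decreasing order. It ends with the numbers $z(v)$ of block $0$. The
greatest common divisor of the list divides $\gamma_0$. Write $d_v=a(v)+1-2W$.

Let $v$ be in block $j$, below the top block. The numbers $d_{v'}$ for $v'$ in
blocks $j$ and $j+1$ lie in an interval $I\subseteq[1,k]$ of at most $2D^2$
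integers. Put $q=\prod_{x\in I}x^2\le k^{4D^2}$. For every $v'$ in block $j+1$, the
number $w(d_{v'})$ divides $q\,w(d_v)$. So the greatest common divisor of the
$G_{v'}$ in block $j+1$ divides $q\,W!\,w(d_v)\gamma_{j+1}$. By \eqref{eq:gamma},
this divides $qG_v$. Hence $q$ is an admissible bound for the coefficient of $G_v$.

In block $0$, the numbers $d_v$ lie in an interval $I_0$ of $D$ integers whose
largest element is $d^*=m+D+1-2W$. Put $q'=W!\;d^*!\,\prod_{x\in I_0}x$. This is a
product of $W+d^*+D\le m$ factors, each at most $m$, so $q'\le m^m$. Each $G_v$ in
block $0$ divides $q'z(v)$, so their greatest common divisor divides $q'\gamma_0$.
Hence $q'$ is an admissible bound for the coefficient of each $z(v)$.

It follows that every multiple $Y$ of $\gamma_0$ can be written as
\[
Y=c_{v_0}G_{v_0}+\Sigma,\qquad
\Sigma=\sum_{v\ne v_0}c_vG_v+\sum_{v\text{ in block }0}c_v'z(v),
\]
with $c_{v_0}\in\mathbb Z$, with $0\le c_v<k^{4D^2}<2^W$ for $v\ne v_0$, and with
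$0\le c_v'<m^m$. It remains to control $c_{v_0}$.

We have $G_{v_0}=W!\,w(\omega-2W)$. By \eqref{eq:z},
\[
w(d_v)z(v)\le k\,d_v!\,(\omega-a(v)+1)!\le k\,(\omega+1-2W)!\le k^2(\omega-2W)!,
\]
so $G_v\le k^2G_{v_0}$. Since $m=5W=k^{1/5+o(1)}$, we have $m^m\le(k/2)^{3W}$ for
large $k$. Hence, for $v$ in block $0$,
\begin{equation}\label{eq:length}
m^mz(v)\le m^m(\omega-m)!\le(\omega-2W)!\le G_{v_0}.
\end{equation}
There are $O(k/D)$ ports. Therefore
$0\le\Sigma\le k^{4D^2+3}G_{v_0}\le2^{W-1}G_{v_0}$. So $0\le c_{v_0}<2^W$ whenever
\[
2^{W-1}G_{v_0}\le Y\le(2^{W-1}+1)G_{v_0}.
\]
By \eqref{eq:affine} and Step 4, every multiple of $\gamma_0$ in an interval of
length $G_{v_0}$ is the size of one of our graphs. This includes the multiples of
$Q$, and the length is at least $m^m(\omega-m)!$ by \eqref{eq:length}.

\emph{Step 6: the three properties.} The base and the main track together have
\[
\omega+(n+1)+\big(a(v_n)-m\big)=2\omega-m-\sum_i(t_i-2)
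\]
vertices. Items 2--4 add $O(k/D)$ vertices, the table adds $O(W^3)$, and items 6
and 7 add $O(Dm^3)$. By \eqref{eq:par}, each of these is $O(k^{9/10})$. The second
property was shown in Steps 1, 2 and 4. If $n=0$, the last vertex of the main track
has level $m+1$ and $z=\zeta_{\omega-m-1}$. The ladder of item 7 then gives a vertex
of rooted size $R_1=3^m\zeta_{\omega-m-1}$, and Lemma~\ref{lem:zeta} gives the third
property. \done

\proofof{Lemma~\ref{lem:diamond}}

Let two connected chordal graphs share exactly one vertex $x$. Let their sizes be
$Z$ and $Z'$, and let the rooted sizes of $x$ be $R$ and $R'$. A perfect orientation
of their union is a pair of perfect orientations such that $x$ is a root in at
least one of them. So the union has size $ZR'+RZ'-RR'$. By (F1), the rooted size of
each vertex of the second graph is multiplied by $R$.

A diamond has size $10$. Its vertices of degree two have rooted size $2$, and its
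vertices of degree three have rooted size $3$. We keep a current vertex $x$ and use
two operations.
\begin{itemize}
\item Adding a pendant vertex at $x$ changes $(Z,R)$ to $(Z+R,\,R)$.
\item Identifying $x$ with a vertex of degree two of a new diamond, and making a
vertex of degree three current, changes $(Z,R)$ to $(2Z+8R,\,3R)$.
\end{itemize}
Use $L$ diamonds, and add $c_i$ pendant vertices when $i$ diamonds remain to be
used. The final size is
\[
2^LZ+\Big(8(3^L-2^L)+\sum_{i=0}^Lc_i\,2^i3^{L-i}\Big)R .
\]
By \eqref{eq:radix} with $M=2$, the bracket equals $b$ for some $c_0\in\mathbb Z$
and $c_1,\dots,c_L\in\{0,1,2\}$. The terms of the sum with $i\ge1$ add up to less
than $4\cdot3^L$. The bounds on $b$ thus give $0\le c_0<39$. We have added at most
$3L+2L+39$ vertices. \done

\proofof{Theorem~\ref{thm:upper}}

For bounded $k$, a tree with $N$ vertices suffices. So let $k$ be large, and use the
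parameters \eqref{eq:par}. We first adjust the list $t_1,\dots,t_n$.

Split each $t_i$ into $\lceil t_i/(D+1)\rceil$ positive parts that are at most
$D+1$, and discard the parts equal to $1$. The product of the factorials still
divides $N$, and $\sum_i(t_i-1)$ does not increase. Since $\sum_it_i\le2k$, the sum
$\sum_i(t_i-2)$ decreases by at most $4k/D$. There are now two cases.

\begin{itemize}
\item[(a)] If $\sum_i(t_i-1)<k^{9/10}$, discard the whole list.
\item[(b)] Otherwise, discard terms whose values of $t_i-1$ add up to a number
between $k^{9/10}$ and $k^{9/10}+D$.
\end{itemize}

In both cases the remaining list satisfies the hypotheses of
Proposition~\ref{prop:interval}, and $\sum_i(t_i-2)$ has decreased by
$O(k^{9/10})$ in total. Let $Q$ be the product of its factorials. Since
$\nu_2(t!)\ge(t-1)/2$, in case (b) the number $2^LQ$ divides $N$ for all
$L\le k^{9/10}/2$.

Put $R=R_1$ in case (a) and $R=R_0$ in case (b). Then
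$(\omega-m-1)!\le R\le m^m(\omega-m)!\le\omega!$. Define the integer $L$ by
\[
13\cdot3^LR\le N<39\cdot3^LR .
\]
As $(k-1)!<N\le k!$, we have $k^{4/5}\le L\le k^{9/10}/2$ for large $k$.

The interval in Proposition~\ref{prop:interval} contains every residue modulo $R$.
In case (a), $R$ is odd, so we can choose $Z$ in the interval with
$2^LZ\equiv N\pmod R$. Here $Q=1$. In case (b), choose $Z$ in the interval with
$Z\equiv N/2^L\pmod R$. Then $Q$ divides $Z$, because it divides $R$ and $N/2^L$. In
both cases $b=(N-2^LZ)/R$ is an integer, and the proposition gives a descending
graph of size $Z$ with a vertex of rooted size $R$.

This graph has $O(k)$ vertices and satisfies $p-r=\omega-1$. By
Theorem~\ref{thm:lower}, $Z\le(\omega+O(\sqrt k))!$. Hence
$Z/R\le\exp(O(\sqrt k\log k))\le(3/2)^L$, that is, $2^LZ\le3^LR$. It follows that
$12\cdot3^L\le b<39\cdot3^L$. Lemma~\ref{lem:diamond} now gives a connected chordal
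graph of size $N$, using at most $5L+39=O(k^{9/10})$ further vertices. \done

\proofof{Theorem~\ref{thm:main}}

If $\pmin(N)>2k$, the lower bound holds because $\rho\le k$. Otherwise it follows
from Theorem~\ref{thm:lower}, where now $h=O(\sqrt k)$.

Theorem~\ref{thm:upper} with the empty list gives $\pmin(N)\le2k+O(k^{9/10})$. Next,
take $t_1,\dots,t_\rho$ as in the definition of $\rho$, and discard the terms equal
to $1$. The remaining terms satisfy $\sum_i(t_i-2)\ge k-2\rho$, so
Theorem~\ref{thm:upper} gives $\pmin(N)\le k+2\rho+O(k^{9/10})$.

For the last statement, note that
$\nu_2(N)\ge\sum_i(t_i-1)/2=(k-\rho)/2$. So $\nu_2(N)\le\sqrt k$ implies
$\rho\ge k-2\sqrt k$. \done

\proofof{Corollary~\ref{cor:gap}}

Let $C$ be a large constant. By Theorem~\ref{thm:main}, every positive integer up
to $\lfloor p/2-Cp^{9/10}\rfloor!$ belongs to $\Sp$. For
$k=\lceil p/2+C\sqrt p\,\rceil$, the odd number $N=k!-1$ has $k(N)=\rho(N)=k$. By
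Theorem~\ref{thm:lower}, it does not belong to $\Sp$. Taking logarithms gives the
result. \done

\proofof{Corollary~\ref{cor:count}}

\emph{Upper bound.} Put $s=p+2\lceil36\sqrt p\,\rceil$. By Theorem~\ref{thm:lower},
every $N\in\Sp$ is a multiple of some product $t_1!\cdots t_\rho!$ and is at most
$k!$, where $\sum_it_i=k$ and $k+\rho\le s$. The number of such multiples is
\[
\frac{k!}{t_1!\cdots t_\rho!}\le\rho^k\le\rho^{s-\rho}.
\]
The integers up to $s$ have $e^{O(\sqrt s)}$ partitions in total. Hence
\[
\log|\Sp|\le\max_{1\le x\le s}(s-x)\log x+O(\sqrt p).
\]
For $x\le s/\log^2s$, the expression $(s-x)\log x$ is at most
$s\log s-2s\log\log s$, which is below the claimed bound. For larger $x$, put
$\lambda=\log s-2\log\log s$, so that $\log x\ge\lambda$. Then
\[
(s-x)\log x\le s\log x-\lambda x\le s\log s-s\log\lambda-s .
\]
The bound follows, since $s=p+O(\sqrt p)$ and
$\log\lambda=\log\log p+O(\log\log p/\log p)$.

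\emph{Lower bound.} Let $C$ be a large constant, and put
\[
d=\lceil\log p\rceil,\qquad k=p-\lceil p/d+Cp^{9/10}\rceil,\qquad
n=\lfloor k/d\rfloor,\qquad Q=\big((d+1)!\big)^n .
\]
We have $2k-n(d-1)\le k+p/d+d$. So Theorem~\ref{thm:upper}, with all $t_i=d+1$,
shows that every multiple of $Q$ in the interval $((k-1)!,\,k!]$ belongs to $\Sp$.
There are at least $k!/(2Q)-1$ of them. By Stirling's formula,
\[
\log\frac{k!}{Q}=k\log\frac kd+O\Big(\frac{p\log d}{d}\Big).
\]
Substituting $k=p-p/\log p+O(p/\log^2p)$ and
$\log(k/d)=\log p-\log\log p+O(1/\log p)$ completes the proof. \done

\end{document}
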